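\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ex}{ex}

\title{The Approximation Ratio of the Lin-Kernighan Algorithm with Standard Choice Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lin-Kernighan algorithm tries all ways to begin an exchange of tour edges up to a fixed depth. It then continues the exchange to unbounded depth as directed by a choice rule. Because of this continuation, lower bounds for $k$-Opt do not apply to it. We prove lower bounds that match the known upper bounds for two classes of rules, both of which contain the rules proposed by Lin and Kernighan. With the original depth parameters and a worst-case start tour, the approximation ratio for \textsc{Metric TSP} is $\Theta(\sqrt[3]{n})$. This holds for every rule that prefers adding shorter and removing longer edges, and for every rule that chooses among a bounded number of nearest candidates. For rules with both properties, the approximation ratio for \textsc{Euclidean TSP} in the plane is $\Theta(\log n/\log\log n)$, even if the start tour is computed by the greedy algorithm. For \textsc{Graph TSP} we improve the upper bound for Lin-Kernighan and 2-Opt to $O((\log n/\log\log n)^2)$.
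\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; Lin-Kernighan algorithm; local search; greedy algorithm; approximation ratio}

\section{Introduction}
In the traveling salesman problem (TSP) we look for a shortest tour through $n$ given vertices. Large instances are usually attacked by local search. The simplest method of this kind, $k$-Opt, shortens the current tour by exchanging at most $k$ edges for as long as this is possible. Its worst case for \textsc{Metric TSP} is well understood. Chandra, Karloff and Tovey \cite{CKT} obtained polynomial lower bounds from graphs of high girth. Hougardy, Zaiser and Zhong \cite{HZZ} showed that the approximation ratio of 2-Opt is $\sqrt{n/2}$. Zhong \cite{Zhong} proved the upper bound $O(\sqrt[k]{n})$ for every fixed $k\ge3$. He also showed that it is tight for $k=3,4,6$, and for all $k$ under the Erd\H{o}s girth conjecture.

The Lin-Kernighan algorithm \cite{LK} finds considerably better tours than 2-Opt and 3-Opt in experiments \cite{JM}. It builds an exchange edge by edge along an alternating walk. The first few edges are found by backtracking. All later edges are selected by a \emph{choice rule}, and the walk may go on as long as it has gained more than it has lost. Thus a single move can replace a large part of the tour.

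Much less is known about this algorithm. Papadimitriou and Steiglitz \cite{PS} constructed hard instances for local search that violate the triangle inequality. Papadimitriou \cite{Pap} proved that a variant of the algorithm is PLS-complete. Zhong \cite{Zhong} extended his bound $O(\sqrt[k]{n})$ to the $k$-Lin-Kernighan algorithm, which backtracks over the first $k$ removed edges; the original parameters correspond to $k=3$. His proof uses only the backtracking. It leaves open whether the unbounded depth, which is the defining feature of the algorithm, leads to a better guarantee. The bad tours for $k$-Opt do not answer this question, because deep exchanges can improve them. We are not aware of any earlier lower bound for the Lin-Kernighan algorithm on metric instances that grows with $n$.

The situation is similar for two important special cases. For \textsc{Euclidean TSP} in the plane, Brodowsky and Hougardy \cite{BH} proved the upper bound $O(\log n/\log\log n)$ for all 2-optimal tours, and hence for Lin-Kernighan. Matching lower bounds are known for $k$-Opt with fixed $k$ \cite{CKT,BHZ}. For \textsc{Graph TSP}, Zhong \cite{Zhong} proved the lower bound $\Omega(\log n/\log\log n)$ for $k$-Opt and the upper bound $O((\log n/\log\log n)^{\log_2 9+\epsilon})$ for both algorithms.

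\medskip
\noindent\textbf{New results.}
We show that with the usual choice rules the unbounded depth does not improve these guarantees for metric and Euclidean instances. Each step of the continuation adds one edge and removes one edge. We call a rule \emph{monotone} if it never passes over a step that adds a shorter edge and removes an edge that is at least as long. We call it \emph{$r$-local} if it chooses, in an arbitrary way, among the $r$ steps with the shortest added edge. Lin and Kernighan proposed to add the shortest possible edge or, as a refinement, to take the step of largest gain among the five nearest candidates. Both rules are monotone and 5-local. Taking the step of largest gain among all candidates is monotone as well.

Let $\ex(n,2k)$ denote the maximum number of edges of a graph with $n$ vertices and girth at least $2k$. Unless stated otherwise, approximation ratios refer to a worst-case start tour.

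\begin{theorem}\label{thm:metric}
Fix $k\ge3$, $r\ge1$ and $\alpha>1$ such that $\ex(n,2k)=\Omega(n^\alpha)$. With any choice rule that is monotone or $r$-local, the approximation ratio of the $k$-Lin-Kernighan algorithm for \textsc{Metric TSP} is $\Omega(n^{1-1/\alpha})$.
\end{theorem}

Together with the upper bound from \cite{Zhong} this gives:

\begin{corollary}\label{cor:metric}
Let the choice rule be monotone, or $r$-local for a fixed $r$. With the original parameters, the approximation ratio of the Lin-Kernighan algorithm for \textsc{Metric TSP} is $\Theta(\sqrt[3]{n})$. The ratio of the $k$-Lin-Kernighan algorithm is $\Theta(\sqrt[k]{n})$ for $k=3,4,6$ and, assuming the Erd\H{o}s girth conjecture, for every fixed $k\ge3$.
\end{corollary}

In practice the algorithm is often run on points in the plane and started from the tour of the greedy algorithm \cite{JM}. We determine the approximation ratio of this combination too.

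\begin{theorem}\label{thm:euclid}
Fix $k\ge3$ and $r\ge1$. With any choice rule that is monotone and $r$-local, the approximation ratio of the $k$-Lin-Kernighan algorithm for \textsc{Euclidean TSP} in the plane is $\Theta(\log n/\log\log n)$. This remains true if the start tour is computed by the greedy algorithm.
\end{theorem}

The greedy algorithm alone has ratio $\Theta(\log n)$ in the plane \cite{BrH}. So running Lin-Kernighan afterwards improves its worst case only by a factor of order $\log\log n$.

In both lower bounds every execution of the algorithm returns the start tour unchanged. Hence they do not depend on the order of the backtracking, on tie-breaking or on random choices of the rule. We make no claim about random start tours or about versions that repeatedly perturb the local optimum.

Finally, we reduce the exponent in the upper bound for \textsc{Graph TSP} from $\log_2 9+\epsilon\approx3.17$ to $2$. Here we do not have a matching lower bound.

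\begin{theorem}\label{thm:graph}
The approximation ratio of 2-Opt for \textsc{Graph TSP} is $O((\log n/\log\log n)^2)$. The same bound holds for the $k$-Lin-Kernighan algorithm with $k\ge3$ and any choice rule.
\end{theorem}

\noindent\textbf{Outline of the paper.}
The rest of this section contains the definitions and the earlier results that we use. Section~\ref{sec:outline} explains the ideas behind the lower bounds. We treat \textsc{Metric TSP} in Section~\ref{sec:metric}, \textsc{Euclidean TSP} in Section~\ref{sec:euclid} and \textsc{Graph TSP} in Section~\ref{sec:graph}.

\subsection{Preliminaries}
\subsubsection{TSP}
An instance of \textsc{Metric TSP} is a complete graph with non-negative edge lengths $c$ that obey the triangle inequality. In \textsc{Euclidean TSP} the vertices are points in the plane and $c$ is their Euclidean distance. In \textsc{Graph TSP}, $c$ is the distance in a connected unweighted graph on the same vertices. We identify tours and walks with their edge sets.

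The \emph{approximation ratio} of an algorithm is the supremum of the length of its output divided by the optimal length, taken over all instances with at most $n$ vertices and all executions. An optimal tour is at most twice as long as any connected spanning subgraph.

The \emph{greedy algorithm} starts with no edges. It repeatedly adds a shortest edge that creates neither a vertex of degree three nor a cycle missing some vertex.

\subsubsection{Lin-Kernighan Algorithm}
We use the formulation of Korte and Vygen \cite[Section 21.3]{KV}. As in \cite{Zhong}, the \emph{$k$-Lin-Kernighan algorithm} is the one with backtracking depth $2k-1$ and infeasibility depth $2k-4$.

Let $T$ be a tour. An \emph{alternating walk} is a walk $P=(x_0,\dots,x_i)$ with distinct edges that lie alternately in $T$ and outside $T$, beginning in $T$. Its edges in $T$ are called \emph{removed} and the others \emph{added}. The \emph{gain} $g(P)$ is the length of the removed edges minus the length of the added edges. For odd $i\ge3$, \emph{closing} $P$ means forming the symmetric difference of $T$ and the closed walk $(x_0,\dots,x_i,x_0)$. The algorithm sets $g^*:=0$ and searches through alternating walks depth first, as follows.
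\begin{itemize}
\item An added edge may be appended only if it does not lead to $x_0$ and the gain stays larger than $g^*$.
\item For odd $i\ge2k-1$ the walk is allowed only if $\{x_i,x_0\}\notin T\cup P$ and closing $P$ gives a tour.
\item Whenever closing $P$ gives a tour $T'$ with $c(T)-c(T')>g^*$, the algorithm records $T'$ and sets $g^*:=c(T)-c(T')$.
\item If the walk cannot be extended and $g^*>0$, the algorithm starts again from the recorded tour. If it cannot be extended and $g^*=0$, the algorithm backtracks. It tries all alternatives for $x_0,\dots,x_{2k-1}$, but none for later vertices. When no alternative is left, it outputs $T$.
\end{itemize}
The output is 2-optimal, so both of the following bounds apply to it.

\begin{theorem}[\cite{Zhong}]\label{thm:zhong}
For fixed $k\ge3$, every output of the $k$-Lin-Kernighan algorithm for \textsc{Metric TSP} is at most $O(\sqrt[k]{n})$ times as long as an optimal tour.
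\end{theorem}

\begin{theorem}[\cite{BH}]\label{thm:bh}
Every 2-optimal tour of $n$ points in the Euclidean plane is at most $O(\log n/\log\log n)$ times as long as an optimal tour.
\end{theorem}

\subsubsection{Choice Rules}
We call $(x_0,\dots,x_{2k-1})$ the \emph{prefix} of the walk and the remainder a \emph{dive}. Let $i\ge2k-1$ be odd. Then $H:=T\triangle P$ is a Hamiltonian path, which we orient from its \emph{end} $t:=x_i$ to $x_0$. If the walk continues with $x_{i+1}=y$, then $x_{i+2}$ has to be the predecessor of $y$ on $H$.

\begin{definition}
Let $z$ be the predecessor of $y$ on $H$. The \emph{step} $(y,z)$ adds $\{t,y\}$ and removes $\{y,z\}$. Its \emph{price} is $c(t,y)$. It is \emph{legal} if
\[
\{y,z\}\in T,\qquad y\ne x_0,\qquad \{t,y\}\notin T\cup P,\qquad \{z,x_0\}\notin T\cup P .
\]
It is \emph{admissible} if it is legal and $g(P)-c(t,y)>g^*$.
\end{definition}

A step reverses the part of $H$ from $t$ to $z$ and makes $z$ the new end. A \emph{choice rule} either selects an admissible step or ends the dive. The second option includes the choice of a vertex $x_{i+1}$ for which no $x_{i+2}$ is allowed.

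\begin{definition}
A step \emph{dominates} another step if its price is strictly smaller and its removed edge is at least as long. A rule is \emph{monotone} if no admissible step dominates the selected step. It is \emph{$r$-local} if fewer than $r$ admissible steps have a strictly smaller price than the selected step.
\end{definition}

A legal step that is cheaper than an admissible step is itself admissible. So we may replace ``admissible'' by ``legal'' in this definition, and we will do so.

The vertices of the prefix and the neighbors of $x_0$ in $T$ are called \emph{special}. There are at most $2k+1$ of them.

\begin{lemma}\label{lem:legal}
Let $\{y,z\}\in T\setminus P$ have no special endpoint, and let $z$ precede $y$ on $H$. Then $(y,z)$ is legal if and only if $\{t,y\}\notin T\cup P$. In particular, all but at most three such edges give legal steps.
\end{lemma}
\begin{proof}
In every step the vertices $t,y,z$ differ from $x_0$. Hence all edges of $P$ at $x_0$ belong to the prefix, and the conditions involving $x_0$ hold for non-special $y$ and $z$. Added edges stay in $H$, so at most one of them is incident to $t$. Together with the two edges of $T$ at $t$, this excludes at most three vertices $y$. Different edges have different vertices $y$.
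\end{proof}

\subsubsection{Girth and Ex}
The Erd\H{o}s girth conjecture asserts that $\ex(n,2k)=\Omega(n^{k/(k-1)})$ for every $k$. It is known for $k=3,4,6$; see \cite{Benson} and the references in \cite{Zhong}. We also use the following observation.

\begin{lemma}[\cite{Zhong}]\label{lem:euler}
A graph with $N_0$ vertices and $m_0$ edges has a connected Eulerian subgraph whose ratio of edges to vertices is at least $m_0/N_0-1$.
\end{lemma}

\section{Outline of the Analysis}\label{sec:outline}
In each construction the tour $T$ has a set of \emph{heavy} edges that carries most of its length. We prove two statements for a suitable number $K$.
\begin{enumerate}
\item No tour that misses at most $K$ heavy edges is shorter than $T$, however many other edges it changes.
\item No walk examined by the algorithm removes more than $K$ heavy edges.
\end{enumerate}
Together they show that $g^*$ stays zero and that the algorithm outputs $T$.

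\subsection{Outline of Lower Bound for Metric TSP}
The heavy edges form an Euler tour of a graph of high girth, as in \cite{CKT,Zhong}. To match the upper bound we need $K=k$, so a dive must not remove a single heavy edge. We therefore attach extra vertices to every vertex of the graph. They attract the dive and use up its gain, and $T$ already visits them in the best possible way. For local rules a path of many close vertices is enough. A monotone rule may look for long edges to remove, so we offer it two long edges that lead into a dead end.

\subsection{Outline of Lower Bound for Euclidean TSP}
The heavy edges lie on horizontal layers whose points become sparser from bottom to top. Such layers are also the basis of the lower bounds for $k$-Opt in \cite{CKT,BHZ}. Here we cannot afford separate extra vertices for each heavy edge. Instead, all layers share one dense line at the bottom. A dive that reaches the interior of a layer falls to this line and removes at most one edge per layer on the way. We then show that it never leaves the line. This needs care, because the dive uses up the edges around it and could get stranded in a part where none are left.

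\section{Lower Bound for Metric TSP}\label{sec:metric}
In this section the constants in the asymptotic notation may depend on $k$ and $r$.

\subsection{Instances from Graphs of High Girth}
Let $G$ be a connected Eulerian graph with $N$ vertices, $m\ge N$ edges and girth at least $2k$. For every vertex $v$ of $G$ the instance has a \emph{cluster}. It consists of a \emph{port} $(v,e)$ for each edge $e$ at $v$ and a sequence of \emph{extra vertices}. For vertices $x,y$ of the instance let $d(x,y)$ be the distance of their clusters in $G$. The lengths will have the form $c=d+c'$.

The tour $T$ follows an Euler tour of $G$. For an edge $e=\{u,v\}$ it uses the \emph{heavy} edge between the ports $(u,e)$ and $(v,e)$. Within a cluster it goes directly from the port where it arrives to the port where it leaves. The only exception is one visit of each cluster, during which it runs through the sequence of extra vertices between the two ports. Note that $c(T)\ge d(T)=m$ if $c'\ge0$.

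The next lemma adapts the girth argument of \cite{CKT}.

\begin{lemma}\label{lem:girth}
Assume that $T$ minimizes $c'$ among all tours. If a tour $T'$ contains all but at most $k$ heavy edges, then $c(T')\ge c(T)$.
\end{lemma}
\begin{proof}
It suffices to show $d(T')\ge m$. Replace every edge of $T'$ by a shortest path in $G$ between the two clusters. This gives a closed walk of length $d(T')$ in $G$. Let $F$ be the set of edges of $G$ that it uses an even number of times. As $G$ is Eulerian, all degrees in $F$ are even.

If $F$ is empty, every edge is used and we are done. Otherwise $F$ contains a cycle, so $|F|\ge2k$. At most $k$ edges of $F$ are unused, and the others are used at least twice. Hence $d(T')\ge m-|F|+2(|F|-k)\ge m$.
\end{proof}

\subsection{Construction for Local Rules}\label{sec:local}
Let $\delta:=N/m\le1$ and $M:=\lceil 6k/\delta\rceil+4k+r+8$. The extra vertices of each cluster are $M$ \emph{cells}. Put $\pi(x):=\delta$ for cells and $\pi(x):=2\delta$ for ports. For $x\ne y$ let
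\[
c'(x,y):=\pi(x)+\pi(y)+
\begin{cases}
0&\text{if $x,y$ are consecutive cells of a cluster,}\\
\delta&\text{otherwise.}
\end{cases}
\]
The triangle inequality holds since $\pi\ge\delta$. The $\pi$-terms have the same sum for all tours, and $T$ contains all edges between consecutive cells. So $T$ minimizes $c'$.

The instance has $n=2m+NM=O(m)$ vertices. Edges within a cluster have length at most $5\delta$, and heavy edges have length at most $6$. So the optimal length is at most $2(5\delta n+6N)=O(N)$.

\begin{lemma}\label{lem:local}
In this instance no dive with an $r$-local rule removes a heavy edge.
\end{lemma}
\begin{proof}
Let $C$ be the cluster of $x_{2k-1}$. We show by induction that in every step $(y,z)$ the vertex $y$ is a cell of $C$. Then $z\in C$ as well, and the removed edge is not heavy.

Assume that this holds for all steps so far. The prefix has gain at most $6k$. Each step has price $\pi(t)+2\delta\ge3\delta$. Therefore it decreases the gain by at least $\delta$ if it removes an edge between two cells. At most two steps remove an edge between a cell and a port, and each of them increases the gain by at most $\delta$. Since the gain is positive, the dive has removed fewer than $6k/\delta+2$ edges between cells.

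At most $4k+2$ of the $M-1$ edges of $T$ between cells of $C$ have a special endpoint. So at least $r+3$ of them are in $T\setminus P$ and have no special endpoint. By Lemma~\ref{lem:legal} there are $r$ legal steps of price $\pi(t)+2\delta$. Every step $(y,z)$ in which $y$ is not a cell of $C$ has a larger price and is not selected.
\end{proof}

\subsection{Construction for Monotone Rules}\label{sec:monotone}
Now let $M:=18k+22$. A \emph{trap} is a sequence
\[
u,\ a,\ w_1,\dots,w_M,\ a',\ u'
\]
of two \emph{doors} $u,u'$, two \emph{halls} $a,a'$ and $M$ \emph{cells} $w_i$. The halls and cells form its \emph{interior}. The extra vertices of a cluster are $2k+5$ traps, one after the other. The instance has $n=O(m)$ vertices.

Put $\delta:=1/(2n)$. Let $\pi$ be $\delta$ on ports, $1$ on cells and $0$ elsewhere. For $x\ne y$ define
\[
c'(x,y):=\pi(x)+\pi(y)+\sum_{S}c_S(x,y),
\]
where $S$ ranges over the traps and $c_S(x,y)$ is the sum of the following terms:
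\begin{itemize}
\item $2$ if exactly one of $x,y$ lies in the interior of $S$;
\item $1$ if exactly one of $x,y$ is a cell of $S$;
\item $1$ if $x,y$ are non-consecutive cells of $S$.
\end{itemize}
The resulting lengths have the following properties.
\begin{enumerate}
\item[(i)] The edges of $T$ inside a trap have length $2$. Heavy edges have length $1+2\delta\le2$. All other edges of $T$ together have length at most $1$.
\item[(ii)] The two halls of a trap have distance $0$ from each other and distance at least $2$ from all other vertices.
\item[(iii)] A cell has distance $2$ from the halls of its trap and from the cells consecutive to it. It has distance $3$ from the other cells of its trap and distance at least $4$ from all remaining vertices.
\end{enumerate}
All terms of $c$ except the third term of $c_S$ satisfy the triangle inequality. That term only affects pairs of cells. They have distance $3$, while by (iii) each detour has length at least $4$. So $c$ is metric.

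Every tour crosses every cut at least twice, so $c_S(T')\ge6=c_S(T)$ for all tours $T'$. Hence $T$ minimizes $c'$. The edges of the traps, $N-1$ heavy edges and at most $n$ edges of length at most $2\delta$ form a connected spanning subgraph. Thus the optimal length is again $O(N)$.

\begin{lemma}\label{lem:monotone}
In this instance no dive with a monotone rule removes a heavy edge.
\end{lemma}
\begin{proof}
Call a trap \emph{fresh} if it contains no special vertex. Every cluster has at least four fresh traps.

First consider any moment at which no edge of a fresh trap has been removed. Then $t$ is not in the interior of a fresh trap, and each fresh trap is a subpath of $H$. The last edge of such a subpath gives a step $(y,z)$ in which $y$ is a door and $z$ is a hall. By Lemma~\ref{lem:legal}, one of these steps is legal in every cluster. It removes an edge of the largest length in $T$. Moreover, its door is strictly closer to $t$ than the ports of that cluster and the interior vertices of its fresh traps, unless the port in question is $t$ itself. So the rule selects neither a port nor such an interior vertex as $y$. In particular, it removes no heavy edge.

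Now assume that the dive removes an edge of a fresh trap $S$ for the first time. As we have just seen, $y$ is a door. By symmetry we may assume that the step is $(u,a)$. Afterwards $H$ begins with $a,w_1,\dots,w_M,a',u'$. The step $(a',w_M)$ is legal and has price $0$. By (i) and (ii) it dominates all other steps. After this step, $H$ begins with
\[
w_M,\dots,w_1,\ a,\ a',\ u' .
\]
We claim that in every later step $y$ is a cell of $S$ or $y=a$. This proves the lemma.

Assume that the claim holds so far. Such steps only permute the first $M$ vertices of $H$, so the end is still a cell of $S$. We bound the gain. The prefix contributes at most $2k$. A step that removes an edge between two cells has price at least $2$ and does not increase the gain. Each trap has four further edges, and edges have been removed from at most $2k+2$ traps. By (i), the total of all positive contributions is at most
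\[
2k+2\cdot4\cdot(2k+2)+1=18k+17 .
\]
Each step that removed an edge between two cells of $S$ had price $3$ and decreased the gain by $1$. Since the gain is positive, at least four of these $18k+21$ edges are left. By Lemma~\ref{lem:legal} one of them gives a legal step of price $3$. By (iii) it dominates every step with $y$ outside the interior of $S$. Finally, $y=a'$ gives no legal step because $\{a,a'\}\notin T$.
\end{proof}

\subsection{Analyzing the Approximation Ratio}
\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Use the instance of Section~\ref{sec:local} or Section~\ref{sec:monotone}, depending on the rule, and start with $T$. A prefix removes $k$ edges. By Lemma~\ref{lem:local} or Lemma~\ref{lem:monotone}, no examined walk removes more than $k$ heavy edges. By Lemma~\ref{lem:girth} the algorithm outputs $T$. This gives the ratio $\Omega(m/N)$ on an instance with at most $Cm$ vertices, where $C$ depends only on $k$ and $r$.

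Given a large $n$, let $N_0:=\lfloor(n/C)^{1/\alpha}\rfloor$. By assumption there is a graph with $N_0$ vertices, girth at least $2k$ and $\Omega(N_0^\alpha)$ edges. After deleting edges we may assume that it has at most $N_0^\alpha$ edges. Let $G$ be the subgraph given by Lemma~\ref{lem:euler}. Then $Cm\le n$ and $m/N=\Omega(N_0^{\alpha-1})=\Omega(n^{1-1/\alpha})$.
\end{proof}

Corollary~\ref{cor:metric} follows by taking $\alpha=k/(k-1)$ and applying Theorem~\ref{thm:zhong}.

\section{Lower Bound for Euclidean TSP}\label{sec:euclid}
\subsection{Construction of the Instance and the Tour $T$}
Let $f\ge100$ be odd and sufficiently large in terms of $k$ and $r$. Define
\[
q:=f^5,\qquad s_i:=q^{f+1+i}\quad(0\le i\le f+1),\qquad h_i:=s_i/f,\qquad W:=s_{f+1}.
\]
For $1\le i\le f$, the \emph{layer} $L_i$ is $[0,W]\times\{h_i\}$.

We describe $T$ as a polygon (Figure~\ref{fig}). It starts at $(0,h_f)$ and runs through $L_f,L_{f-1},\dots,L_1$, alternately from left to right and from right to left. Consecutive layers are joined by vertical \emph{connectors}. As $f$ is odd, this part ends at $(W,h_1)$. The polygon returns to its start via
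\[
(2W,h_1),\quad(2W,0),\quad(-W,0),\quad(-W,h_f).
\]
We call $[W,2W]\times\{h_1\}$ and $[-W,0]\times\{h_f\}$ the \emph{arms}, and $[-W,2W]\times\{0\}$ the \emph{bottom}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw[ultra thick] (0,2.4)--(-3,2.4)--(-3,0)--(9,0)--(9,0.35)--(6,0.35);
\draw[ultra thick] (6,2.4)--(6,1) (0,1)--(0,0.35);
\draw (0,2.4)--(6,2.4) (0,1)--(6,1) (0,0.35)--(6,0.35);
\foreach \x in {0,2,4,6} \fill (\x,2.4) circle (2pt);
\foreach \x in {0,1,...,6} \fill (\x,1) circle (2pt);
\foreach \x in {0,0.5,...,6} \fill (\x,0.35) circle (2pt);
\node[above] at (3,2.4) {$L_3$};
\node[above] at (3,1) {$L_2$};
\node[left] at (0,0.45) {$L_1$};
\node[below] at (3,0) {bottom};
\end{tikzpicture}
\caption{The shape of $T$ for three layers, not to scale. The thick lines consist of light edges.}
\label{fig}
\end{figure}

The vertices on $L_i$ are the points whose first coordinate is a multiple of $s_i$. Those other than the two endpoints of $L_i$ are called \emph{inner vertices}. On the rest of the polygon all integer points are vertices. The edges of $T$ on the layers are \emph{heavy}. All other edges of $T$ have length $1$ and are \emph{light}. Every edge outside $T$ has length at least $\sqrt2$. We have
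\begin{equation}\label{eq:length}
fW\le c(T)=(f+5)W+2h_f\le(f+6)W .
\end{equation}

\begin{lemma}\label{lem:opt}
An optimal tour has length at most $16W$.
\end{lemma}
\begin{proof}
The light edges have total length at most $6W$. Join every vertex of a layer to the vertex of the bottom below it. For $L_i$ this costs $(W/s_i+1)h_i\le2W/f$. We obtain a connected spanning subgraph of length at most $8W$.
\end{proof}

\begin{lemma}\label{lem:greedy}
The greedy algorithm outputs $T$, regardless of how it breaks ties.
\end{lemma}
\begin{proof}
It first takes all light edges. Assume that it has taken exactly the light edges and the edges of $L_1,\dots,L_{i-1}$. Then only the vertices of $L_i,\dots,L_f$ have degree less than two. The edges of $T$ on $L_i$ have length $s_i$. All other edges between these vertices are longer, because $h_{i+1}-h_i>s_i$. So the edges of $L_i$ are taken next.
\end{proof}

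\subsection{Tours Containing Most Heavy Edges}
The \emph{strip} is the set of points with first coordinate in $[-W/2,3W/2]$. The following lemma allows any number of light edges in the strip to change.

\begin{lemma}\label{lem:rigid}
Let $T'$ be a tour that misses at most $4f$ heavy edges, such that all edges of $T\triangle T'$ lie in the strip. Then $c(T')\ge c(T)$.
\end{lemma}
\begin{proof}
Assume that $c(T')<c(T)$. We call the connectors, the arms and the bottom \emph{segments}; there are $f+2$ of them. A \emph{jump} is an edge of $T'\setminus T$ that does not lie within a segment. Two vertices in the strip that are not on a common segment have distance at least $h_1$. By \eqref{eq:length} there are at most $(f+6)W/h_1=(f+6)fq^f$ jumps.

A \emph{gap} is a light edge of a segment that is not covered by any edge of $T'$ within this segment. Since $T'$ is connected, there is an endpoint of a jump between any two gaps on the same segment. So the number of gaps is at most
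\[
2(f+6)fq^f+f+2\le q^{f+1}=s_0 .
\]

Start with $R:=T\setminus T'$ and $A:=T'\setminus T$. In $A$, replace each edge that is not a jump by the light edges it covers, keeping multiplicities. Then cancel equal edges of $R$ and $A$ in pairs as long as possible. Now $R$ consists of the missing heavy edges and the gaps. All degrees in the multigraph $R\cup A$ are even, so we can decompose it into cycles. Define the gain of a cycle $Z$ as $c(Z\cap R)-c(Z\cap A)$. These gains sum to $c(T)-c(T')>0$. Call $Z$ \emph{wasteful} if its gain is at most $-s_0$. We distinguish three types of cycles.

\smallskip
\emph{Type 1: $Z$ contains no heavy edge.} If $Z$ contains a jump, its gain is at most $s_0-h_1$, so it is wasteful. Otherwise $Z$ lies within a segment and consists of two parallel edges of $A$. Then its gain is negative.

\smallskip
For the other types let $L_i$ be the highest layer with a heavy edge in $Z$, and let $\ell$ be the line through $L_i$. Every vertical line that avoids the vertices crosses $Z$ an even number of times. Hence the horizontal range of each edge of $Z\cap R$ on $\ell$ is also covered by other edges of $Z$.

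\smallskip
\emph{Type 2: some vertex of $Z$ has distance at least $h_i/2$ from $\ell$.} Let $\lambda\le4fs_i$ be the length of the heavy edges of $Z$ on $L_i$. The other edges of $Z$ have total horizontal extent at least $\lambda$ and total vertical extent at least $h_i$. So their total length is at least
\[
\sqrt{\lambda^2+h_i^2}\ \ge\ \lambda+\frac{h_i^2}{2\lambda+h_i}\ \ge\ \lambda+\frac{h_i^2}{9fs_i}\ =\ \lambda+\frac{f^2}{9}s_{i-1}.
\]
At most $4fs_{i-1}+s_0\le5fs_{i-1}$ of this length belongs to $R$. Therefore the gain of $Z$ is at most $(10f-f^2/9)s_{i-1}$, and $Z$ is wasteful.

\smallskip
\emph{Type 3: all vertices of $Z$ have distance less than $h_i/2$ from $\ell$.} Then they lie on $\ell$ or on a connector that ends on $L_i$. So the edges of $Z\cap R$ lie on $\ell$ or are vertical gaps. The horizontal ranges of those on $\ell$ are covered by $Z\cap A$. Thus the gain of $Z$ is at most its number of vertical gaps.

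\smallskip
It follows that the cycles with positive gain have total gain at most $s_0$. Hence no cycle is wasteful, and every jump belongs to a cycle of type~3.

Let such a cycle $Z$ contain a jump incident to a connector $C$. Let $e$ be the heavy edge of $L_i$ incident to $C$. The horizontal range of the jump contains that of $e$. If $e\notin Z$, or if $Z$ contained a second jump incident to $C$, this range would be covered once more than we counted above. The gain of $Z$ would then be at most $s_0-s_i$, and $Z$ would be wasteful. So the jumps incident to $C$ correspond to distinct missing heavy edges incident to $C$.

Therefore only two edges of $T'$ leave $C$. This means that $T'$ visits the vertices of $C$ consecutively, and $C$ has no gap. As this holds for every connector, no cycle has positive gain, a contradiction.
\end{proof}

\subsection{The Behavior of a Dive}
From now on the choice rule is monotone and $r$-local.

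\begin{lemma}\label{lem:strip}
Let $P=(x_0,\dots,x_{2j+1})$ with $j\ge1$ be a walk examined by the algorithm. If $P$ removes at most $4f$ heavy edges, then it lies in the strip.
\end{lemma}
\begin{proof}
We have $c(x_0,x_1)>c(x_1,x_2)>1$. So the first edge is heavy and $x_0$ lies on a layer. Let $\lambda\le4fs_f$ be the length of the heavy edges of $P$, and let $\beta\ge\sqrt2\,j$ be the length of its added edges. The gain of $(x_0,\dots,x_{2j})$ is positive. Hence $\beta<\lambda+j\le\lambda+\beta/\sqrt2$, which gives $\beta<4\lambda$. The total length of $P$ is at most $\lambda+\beta+j\le9\lambda\le W/2$.
\end{proof}

\begin{lemma}\label{lem:descent}
A dive removes at most $3f$ heavy edges before its end is on the bottom for the first time.
\end{lemma}
\begin{proof}
During this time the dive has removed no edge of the bottom. Assume that the end $t$ is an inner vertex of $L_i$. Consider the $4k+r+5$ edges of the bottom directly to the right of the point below $t$. By Lemma~\ref{lem:legal}, at least $r$ of them give legal steps. These have price at most $2h_i$, so the selected step $(y,z)$ also has price at most $2h_i$.

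Since $2h_i<s_i$ and $3h_i<h_{i+1}$, the vertex $y$ lies on a lower layer or on the bottom. Moreover, the horizontal distance between $t$ and $z$ is at most $2h_i+s_{i-1}<s_i$. So $z$ is an inner vertex of a lower layer or lies on the bottom.

Thus, once the end is an inner vertex, it moves down in every step. A step that removes a heavy edge other than the first or last edge of a layer makes an inner vertex the end. Hence there are at most $f$ such steps. The first and last edges of the layers account for at most $2f$ more.
\end{proof}

It remains to show that the dive cannot get stranded on the bottom. The reason is that it leaves only a bounded number of edges behind. Therefore it cannot be drawn far into the part that it has already used up.

\begin{lemma}\label{lem:bottom}
Once the end of a dive is on the bottom, all further steps remove edges of the bottom.
\end{lemma}
\begin{proof}
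We identify the vertices of the bottom with their first coordinates. Let $t_0$ be the first end on the bottom. At that moment at most $k+3f\le4f$ heavy edges have been removed. By Lemma~\ref{lem:strip} the walk lies in the strip, and it stays there as long as only light edges are removed.

We add the endpoints of the edge removed last to the special vertices. Lemma~\ref{lem:legal} remains valid. There are now at most $\sigma:=2k+3$ special vertices. They include $t_0$ and all vertices of the bottom that are incident to an edge of $P$ at this moment.

Consider a sequence of further steps that all remove edges of the bottom. We show that afterwards there are $r$ legal steps on the bottom whose price is bounded in terms of $k$ and $r$. All vertices off the bottom have distance at least $h_1$ from the end. Hence for large $f$ the next step also removes an edge of the bottom, and the lemma follows by induction. All edges of the bottom have the same length. So by monotonicity each step of the sequence is a cheapest legal step on the bottom.

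At any time let $[a,b]$ be the smallest interval containing $t_0$ and the edges removed so far in the sequence. It contains the end $t$. Edges of the bottom outside $[a,b]$ without a special endpoint have not been removed. Put $D:=2\sigma+r+3$. By Lemma~\ref{lem:legal},
\begin{equation}\label{eq:supply}
\text{each of $[a-D,a]$ and $[b,b+D]$ contains $r$ edges that give legal steps.}
\end{equation}
Call a step \emph{inner}, \emph{left} or \emph{right} if its removed edge lies inside, to the left of or to the right of $[a,b]$, respectively. Let $\mu$ be the number of edges of $T\setminus P$ in $[a,b]$.

\smallskip
\emph{Claim: $\mu$ never exceeds a constant $C$ that depends only on $k$ and $r$.}
\smallskip

We first show that this suffices. Let $\Delta$ be the distance from $t$ to $\{a,b\}$. Initially and after every left or right step we have $\Delta\le1$. By \eqref{eq:supply} there are always $r$ legal steps of price at most $\Delta+D$. So an inner step increases $\Delta$ to at most $2\Delta+D+1$. It also decreases $\mu$ by one, so at most $C$ inner steps can follow each other. Hence $\Delta\le2^C(D+2)$ at all times, as required.

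To prove the claim, it suffices by symmetry to bound the increase of $\mu$ caused by right steps, minus the number of inner steps that directly precede a right step. By \eqref{eq:supply}, each right step increases $\mu$ by at most $D$. Call a right step \emph{exceptional} if before it $b-a\le D+2$ or one of $b,b+1,b+2$ is special. Each right step increases $b$, so at most $D+3+3\sigma$ right steps are exceptional.

Every other right step is the legal right step with the smallest $y$. By Lemma~\ref{lem:legal} it is given by the following table.
\begin{center}
\begin{tabular}{cllc}
type & situation before the step & step $(y,z)$ & change of $\mu$\\\hline
A & $b$ precedes $b+1$ on $H$, $t\ne b$ & $(b+1,\,b)$ & $0$\\
B & $t=b$ & $(b+2,\,b+1)$ & $+1$\\
C & $b+1$ precedes $b$ on $H$, $t\ne b-1$ & $(b,\,b+1)$ & $0$\\
D & $b+1$ precedes $b$ on $H$, $t=b-1$ & $(b+1,\,b+2)$ & $+1$
\end{tabular}
\end{center}
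For type C note that $\{t,b\}$ has not been added before, as otherwise $b$ would be the second vertex of $H$. We make two observations.

First, a step of type C or D directly follows an inner step. Indeed, after a right step either $b$ is the end, or the predecessor of $b$ is the previous end. In both cases $b+1$ does not precede $b$. After a left step there is a legal step of price at most $D+1$ by \eqref{eq:supply}. A right step that is not exceptional would then have price at least $b-a-1>D+1$.

Second, a step of type B directly follows the removal of $\{b-1,b\}$ with $z=b$. As $b\ne t_0$, this edge was removed by a right step. That step was therefore exceptional or of type C or D.

Consequently, the increase of $\mu$ in a step of type B or D is cancelled by a preceding inner step, except when a step of type B follows an exceptional step or a step of type D. The first exception occurs a bounded number of times. For the second, let $b$ denote the right endpoint before the step of type D. After the two steps we have
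\[
H=(b+3,\ b+2,\ b+4,\ \dots,\ b-1,\ b+1,\ \dots).
\]
The end is $t=b+3$ and the new right endpoint is $t+1$. The vertices $t\pm1$ are neighbors of $t$ in $T$, and $t-2=b+1$ is preceded on $H$ by an added edge. So none of these three vertices can be $y$ in a legal step. Unless the next right step is exceptional, $(t+2,t+1)$ is thus the unique cheapest legal step. It has type A.

After this step the new end $t'$ is joined to $t'-2$ by an added edge. So $y=t'-2$ is again not legal, and the same conclusion holds. By induction only steps of type A follow, until the next right step is bound to be exceptional. Hence there is an exceptional right step between any two occurrences of the second exception. This proves the claim.
\end{proof}

\subsection{Analyzing the Approximation Ratio}
\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
The upper bound holds for every start tour by Theorem~\ref{thm:bh}. For the lower bound we start with $T$, which is the greedy tour by Lemma~\ref{lem:greedy}. By Lemmas~\ref{lem:descent} and~\ref{lem:bottom}, every examined walk removes at most $k+3f\le4f$ heavy edges. By Lemmas~\ref{lem:strip} and~\ref{lem:rigid}, closing it never gives a shorter tour. So the algorithm outputs $T$. By \eqref{eq:length} and Lemma~\ref{lem:opt}, the ratio is at least $f/16$.

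The instance has at most $(f+6)W=(f+6)f^{10f+10}$ vertices. The largest odd $f$ for which this is at most $n$ satisfies $f=\Theta(\log n/\log\log n)$.
\end{proof}

\section{Upper Bound for Graph TSP}\label{sec:graph}
As observed in \cite{Zhong}, shortest paths belonging to two edges of a 2-optimal tour cannot run side by side in the same direction. We use this to build a random walk whose entropy nearly doubles whenever its length is multiplied by four. This takes the place of the repeated contractions in \cite{Zhong}. The use of entropy is in the spirit of the proof of the Moore bound by Babu and Radhakrishnan \cite{BR}. Logarithms in this section have base two.

Let $T$ be a 2-optimal tour of length $\ell=fn\le n^2$. Orient $T$ and replace each edge by a shortest path in the underlying graph. This gives a closed walk $(v_p)_{p\in\mathbb Z_\ell}$. Call a position $p$ \emph{$s$-straight} if $v_p,\dots,v_{p+s}$ is part of a single one of these paths. At most $sn$ positions are not $s$-straight.

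\begin{lemma}\label{lem:straight}
Let $p$ and $p'$ be $s$-straight with $c(v_p,v_{p'})+c(v_{p+s},v_{p'+s})<2s$. Then they belong to the same edge of $T$ and are fewer than $s$ positions apart.
\end{lemma}
\begin{proof}
If they belong to different edges $(a,b)$ and $(a',b')$, the triangle inequality gives
\[
c(a,a')+c(b,b')\le c(a,b)+c(a',b')-2s+c(v_p,v_{p'})+c(v_{p+s},v_{p'+s}).
\]
This contradicts 2-optimality. On a single shortest path, both distances in the assumption equal the difference of the positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The optimal length is at least $n$, so it suffices to bound $f$. We define random transitions $K_j$ on the positions. The transition $K_0$ moves from $p$ to a uniformly random $p'$ with $v_{p'}=v_p$. The transition $K_{j+1}$ applies $K_j$, then adds $4^j$, and then applies $K_j$ again independently. By induction, $K_j$ preserves the uniform distribution and moves the current vertex by a distance of at most $(4^j-2^j)/2$.

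Write $\mathrm H$ for Shannon entropy. Let $X$ be a uniformly random position and put $\eta_j:=\mathrm H(K_j(X)\mid X)\le\log\ell$. If vertex $v$ occurs at $\ell_v$ positions, convexity gives
\[
\eta_0=\sum_v\frac{\ell_v}{\ell}\log\ell_v\ge\log f .
\]

Let $Y:=K_j(X)$ and $Z:=K_j(Y+4^j)$, where the two transitions are independent. Fix $X$ and $Z$. Any two possible values $p,p'$ of $Y$ satisfy $c(v_p,v_{p'})<4^j$ and $c(v_{p+4^j},v_{p'+4^j})<4^j$. By Lemma~\ref{lem:straight}, at most $4^j$ of the possible values are $4^j$-straight. Overall, $Y$ fails to be $4^j$-straight with probability at most $4^j/f$. Conditioning on this event gives
\[
\mathrm H(Y\mid X,Z)\le1+2j+\frac{4^j}{f}\log\ell .
\]
Since $\mathrm H(Y,Z\mid X)=2\eta_j$, we obtain
\[
\eta_{j+1}=\mathrm H(Y,Z\mid X)-\mathrm H(Y\mid X,Z)\ge2\eta_j-1-2j-\frac{4^j}{f}\log\ell .
\]
Divide by $2^{j+1}$ and sum over $j<J$. As $\sum_{j\ge0}(1+2j)/2^{j+1}=3$, this yields
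\[
\frac{\log\ell}{2^J}\ge\frac{\eta_J}{2^J}\ge\log f-3-\frac{2^{J-1}}{f}\log\ell .
\]
Choose $J$ with $\sqrt f\le2^J<2\sqrt f$. Then $\sqrt f\,(\log f-3)\le2\log\ell\le4\log n$, and hence $f=O((\log n/\log\log n)^2)$. The bound also applies to the $k$-Lin-Kernighan algorithm because its output is 2-optimal.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} S.~A. Babu and J.~Radhakrishnan. An entropy-based proof for the Moore bound for irregular graphs. In \emph{Perspectives in Computational Complexity}. Birkh\"auser, 2014.
\bibitem{Benson} C.~T. Benson. Minimal regular graphs of girths eight and twelve. \emph{Canadian Journal of Mathematics} 18, 1966.
\bibitem{BrH} J.~Brecklinghaus and S.~Hougardy. The approximation ratio of the greedy algorithm for the metric traveling salesman problem. \emph{Operations Research Letters} 43, 2015. arXiv:1412.7366.
\bibitem{BH} U.~A. Brodowsky and S.~Hougardy. The approximation ratio of the 2-Opt heuristic for the Euclidean traveling salesman problem. In \emph{STACS}, 2021. arXiv:2010.02583.
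\bibitem{BHZ} U.~A. Brodowsky, S.~Hougardy and X.~Zhong. The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem. \emph{SIAM Journal on Computing} 52, 2023.
\bibitem{CKT} B.~Chandra, H.~Karloff and C.~Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. \emph{SIAM Journal on Computing} 28, 1999.
\bibitem{HZZ} S.~Hougardy, F.~Zaiser and X.~Zhong. The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem. \emph{Operations Research Letters} 48, 2020. arXiv:1909.12025.
\bibitem{JM} D.~S. Johnson and L.~A. McGeoch. The traveling salesman problem: a case study in local optimization. In \emph{Local Search in Combinatorial Optimization}. Wiley, 1997.
\bibitem{KV} B.~Korte and J.~Vygen. \emph{Combinatorial Optimization: Theory and Algorithms}. Springer, 4th edition.
\bibitem{LK} S.~Lin and B.~W. Kernighan. An effective heuristic algorithm for the traveling-salesman problem. \emph{Operations Research} 21, 1973.
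\bibitem{Pap} C.~H. Papadimitriou. The complexity of the Lin-Kernighan heuristic for the traveling salesman problem. \emph{SIAM Journal on Computing} 21, 1992.
\bibitem{PS} C.~H. Papadimitriou and K.~Steiglitz. Some examples of difficult traveling salesman problems. \emph{Operations Research} 26, 1978.
\bibitem{Zhong} X.~Zhong. On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755. Extended abstract in \emph{ESA}, 2020.
\end{thebibliography}
\end{document}
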